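# Solving the Maximum Principle: Optimal Algorithms and Lower Bounds for Robust Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial training of a residual network is an optimal control problem, and a family of training algorithms works by solving its Pontryagin Maximum Principle. These algorithms spend most of their time propagating states and costates, which has prompted attempts to reuse old costates. We determine how much of this work is necessary. For nonconvex time-invariant systems with Lipschitz derivatives and an arbitrary, possibly discrete, control set, satisfying the maximum principle to accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-5/2})$ evaluations and maximizations of the Hamiltonian. The complexity falls to $\Theta(\varepsilon^{-7/3})$ for control-affine systems and, at the corresponding accuracy, under a strong Legendre condition. For deterministic algorithms it is $\Theta(\varepsilon^{-3})$ in all three cases. The upper bounds are dimension-free and allow a strongly concave adversary. They are attained by repairing old costates at a few random times.

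## 1 Introduction

Networks that must withstand perturbed inputs are commonly trained by solving a min-max problem (Madry et al., 2018). Every move of either player requires a pass through the whole network, so this training is expensive. Reading the layers as time steps of a dynamical system suggests ways to reduce the cost. The weights become controls, backpropagation becomes the costate equation, and the Pontryagin Maximum Principle (PMP) provides the optimality condition (Li et al., 2018). The PMP involves no derivative in the control, so it also applies to discrete weights (Li and Hao, 2018).

Zhang et al. (2019) used this view to design YOPO, whose adversary takes several steps with a frozen costate. Seidman et al. (2020) analyzed YOPO as an inexact gradient method. Their bound has an error term that grows with the number of frozen steps, and they proposed extending the analysis to other variants of the Method of Successive Approximations (MSA), including those for discrete weights. Behind this work is a basic question: how many evaluations of the dynamics does it take to solve the maximum principle, when costates may be reused in any way?

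To our knowledge this question has not been answered, even without an adversary. Convergent forms of MSA go back to Mayne and Polak (1975) and Chernousko and Lyubushin (1982), and Wardi et al. (2016) treat relaxed controls. These analyses do not charge for integrating the dynamics. Günther et al. (2020) train with inexact states and costates in order to parallelize over layers. Static nonconvex optimization takes order $\varepsilon^{-2}$ gradients (Carmon et al., 2020). Paying for one Euler sweep per gradient suggests a total of $\varepsilon^{-3}$. On regular problems, a randomized integrator (Stengle, 1990; Heinrich and Milla, 2008) suggests $\varepsilon^{-8/3}$.

In this paper we find the exact exponents: $5/2$ for general control sets, $7/3$ for control-affine or strongly Legendre problems, and $3$ for deterministic algorithms. Thus no deterministic schedule for freezing costates improves the worst-case order of the cost, while random repair does. The extra factor $\varepsilon^{-1/6}$ for general control sets comes from chattering.

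Several tools are borrowed. The repair step applies the recursive estimator of Nguyen et al. (2017) and Fang et al. (2018) along the time axis; Zhang and Xiao (2021) developed a nested form of that estimator for compositions. The lower bounds use hidden chains and radial truncation (Carmon et al., 2020). They spread each hidden direction over many components, as Peng et al. (2026) do for finite sums, and the deterministic argument is in the spirit of Emmenegger et al. (2022). A time-invariant control system comes with no finite sum, however. The exponents measure how large a finite sum such a system can conceal.

**Preliminaries and Notation:** We write $|\cdot|$ for the Euclidean norm, except that $|z|=|x|+|p|$ for a state-costate pair $z=(x,p)$. Projection onto a closed convex set $\mathcal X$ is $\Pi_{\mathcal X}$. Integrals without limits are over $[0,1]$, and all sets and maps are Borel. A function is $C$-smooth if its gradient is $C$-Lipschitz. The letter $C$ denotes a constant that depends only on the parameters $K,\mu$ below and may change between lines.

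## 2 Robust Training as a Control Problem

Let $\Theta$ be an arbitrary set of weights and $\mathcal X$ a nonempty closed convex set of perturbed inputs. A control is a piecewise constant map $\theta:[0,1]\to\Theta$. The learner minimizes $\mathcal R(\theta)=\max_{\eta\in\mathcal X}\mathcal A(\eta,\theta)$, where

$$\mathcal A(\eta,\theta)=\Phi(x(1))+\int R(x(t),\theta(t))\,dt,\qquad \dot x=f(x,\theta),\quad x(0)=\eta .$$

In training, $x\in\mathbb R^{d_x}$ stacks the states of all examples and $f$ is a residual block. When $\mathcal X$ is a point, this is the classical Bolza problem with a free endpoint.

The Hamiltonian and the costate are defined by

$$H(x,p,\theta)=\langle p,f(x,\theta)\rangle-R(x,\theta),\qquad \dot p=-\nabla_xH(x,p,\theta),\quad p(1)=-\nabla\Phi(x(1)).$$

Then $\nabla_\eta\mathcal A=-p(0)$. Let $\eta^\star(\theta)$ be the adversary's best response, which is unique under our assumptions, and let $z^\star_\theta$ be the trajectory of $(\eta^\star(\theta),\theta)$. The PMP asks that the gap

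$$\mathcal G(\theta)=\int\Big[\max_{\vartheta\in\Theta}H(z^\star_\theta(t),\vartheta)-H(z^\star_\theta(t),\theta(t))\Big]dt$$

be zero.

Let $P$ be a known closed convex set containing the values of all costates. We assume that $H(z,\cdot)$ has a maximizer $\bar\theta(z)$ for each $z\in\mathbb R^{d_x}\times P$. One **call** at $(x,p,\theta)$ returns $f$, $R$, $\nabla_xH$, $\Phi$, $\nabla\Phi$ and $\bar\theta$ at that point. We count calls and no other computation.

Put $g(x,p,\theta)=\nabla_xH(x,\Pi_Pp,\theta)$, and measure the distance between two weights by their effect on the dynamics:

$$d(\theta,\theta')=\sup_{x,p}\max\big\{|f(x,\theta)-f(x,\theta')|,\ |g(x,p,\theta)-g(x,p,\theta')|\big\}.$$

We consider three classes of problems.

- **General.** Nothing more is assumed about $\Theta$ or the dependence on $\theta$. Binary weights are an example.
- **Affine.** The set $\Theta$ is convex, and $f$ and $\nabla_xR$ are affine in $\theta$. Bang-bang and singular controls are allowed.
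- **Legendre.** For a constant $K$ and all $z,\theta$, we have $d(\theta,\bar\theta(z))^2\le K[H(z,\bar\theta(z))-H(z,\theta)]$.

In the Legendre class the gap scales like a squared gradient norm, so there we ask for $\mathcal G\le\varepsilon^2$.

## 3 An Algorithm with Sampled Costate Corrections

The algorithm maintains a **record** $(\hat x,\hat p,\hat f,\hat g)$. It consists of an approximate state and costate on $[0,1]$, with $\hat p(1)=-\nabla\Phi(\hat x(1))$, and their nominal slopes. Its **defect** is

$$M(t)=\Big(\hat x(t)-\hat x(0)-\int_0^t\hat f,\ \ \hat p(t)-\hat p(1)-\int_t^1\hat g\Big).$$

Records are produced by two operations.

A **sweep** with $m$ steps for $(\eta,\tilde\theta)$ produces the record with $\hat x(0)=\eta$, zero defect, and

$$\hat f(t)=f\big(\hat x(\tfrac im),\tilde\theta(t)\big),\qquad \hat g(t)=g\big(\hat x(\tfrac im),\hat p(\tfrac{i+1}m),\tilde\theta(t)\big),\qquad t\in[\tfrac im,\tfrac{i+1}m).$$

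A **correction** toward $(\eta,\theta)$ with intensity $b\,\omega(t)$ draws two independent Poisson processes $\Xi,\Xi'$ on $[0,1]$ with that intensity. It then computes, first forward and then backward,

$$x'(t)=\hat x(t)+\eta-\hat x(0)+\sum_{\tau\in\Xi,\ \tau<t}\frac{f(x'(\tau),\theta(\tau))-\hat f(\tau)}{b\,\omega(\tau)},$$

$$p'(t)=\hat p(t)-\nabla\Phi(x'(1))-\hat p(1)+\sum_{\tau\in\Xi',\ \tau>t}\frac{g(x'(\tau),p'(\tau),\theta(\tau))-\hat g(\tau)}{b\,\omega(\tau)}.$$

The new record is $(x',p',f(x',\theta),g(x',p',\theta))$. Its slopes are evaluated only when they are needed.

Divide $[0,1]$ into $T$ equal cells, on which all controls will be constant. Group the cells into $B$ equal intervals, called blocks. An integer $n$ sets the accuracy:

| Class | $T$ | $B$ | Control $\tilde\theta^k$ used in a sweep |
|---|---|---|---|
| General | $n^2$ | $T$ | $\theta^k$ |
| Affine | $n^3$ | $T$ | $\theta^k$ |
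| Legendre | $n^3$ | a large constant dividing $n$ | on each step, the value of $\theta^k$ at a uniform point of that step |

In every class we take $m=n^2$, $N=T^2$, $\alpha=\mu/L^2$ and $b=C_0n$. Here $L$ comes from Proposition 1, and $C_0$ is a sufficiently large constant.

> **Algorithm 1: MSA with sampled corrections**
>
> Choose a constant control $\theta^0$ and a point $\eta^0\in\mathcal X$. For $k=0,\dots,N-1$:
>
> 1. If $n$ divides $k$, sweep with $m$ steps for $(\eta^k,\tilde\theta^k)$ and correct toward $(\eta^k,\theta^k)$ with intensity $m$. Otherwise, correct the previous record toward $(\eta^k,\theta^k)$ with intensity $b(1+B\mathbf 1_{I_{k-1}})$. Call the resulting trajectory $\hat z^k=(\hat x^k,\hat p^k)$.
> 2. Set $\eta^{k+1}=\Pi_{\mathcal X}(\eta^k-\alpha\hat p^k(0))$.
> 3. Let $\zeta^k(t)$ be the value of $(\hat x^k,\Pi_P\hat p^k)$ at the left end of the cell containing $t$. Draw a uniform block $I_k$. Set $\theta^{k+1}=\bar\theta(\zeta^k)$ on $I_k$ and $\theta^{k+1}=\theta^k$ elsewhere.
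>
> Return $(\theta^k,\eta^k)$ for a uniform $k<N$.

Step 3 is executed lazily. When $\theta^k(t)$ is needed, we look up the last iteration whose block contained $t$ and maximize the Hamiltonian using that iteration's stored record.

A sweep costs $O(m)$ calls. In the general and Legendre classes, $\tilde\theta^k$ is constant on each step. In the affine class, the integral of $\hat f$ or $\hat g$ over any part of a step is obtained from one call at the averaged control.

Each trajectory is a sweep plus stored jumps, so any value of a record or a control costs $O(1)$ calls. An iteration therefore costs $O(b+m/n)=O(n)$ calls on average. Including the $O(T)$ calls that write the output, the expected total is

$$O(nT^2).\tag{1}$$

## 4 Complexity Analysis of Adversarial Training

The upper bound rests on one observation. The variance added by a correction is proportional to the squared size of the players' last move, and the decrease in the robust loss pays for those moves. For the lower bound, we make a single time-invariant system imitate a hard finite sum. Proofs are in the appendix.

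**Assumption 1.** The functions $f,R,\Phi$ are continuously differentiable in $x$. There is $K\ge1$ such that $|R|\le K$ and, for every $\theta$, the maps $f$, $\nabla_xH$ and $\nabla\Phi$ are bounded by $K$ and $K$-Lipschitz on $\mathbb R^{d_x}\times P$.

This holds, with $P$ a ball, when $f$ and $R$ are bounded and the first derivatives of $f,R,\Phi$ in $x$ are bounded and Lipschitz. For a training set, use the inner product averaged over examples and let $P$ be a product of balls. Then $K$ does not depend on the number of examples.

**Assumption 2.** For some $\mu\in(0,1]$ and every control $\theta$, the function $\mathcal A(\cdot,\theta)$ is $\mu$-strongly concave on $\mathcal X$.

This is the concavity hypothesis of Seidman et al. (2020), which can be enforced by a penalty on the perturbation (Sinha et al., 2018). It is vacuous when there is no adversary.

The first result is a robust form of the classical increment estimate for MSA; compare Li et al. (2018).

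**Proposition 1.** *There is $L=L(K)\ge1$ with the following property. Let $z,z'$ be the trajectories of $(\eta,\theta)$ and $(\eta',\theta')$, and let $D=\int d(\theta,\theta')$. Then*

$$\sup_t|z'(t)-z(t)|\le L(|\eta'-\eta|+D),\qquad |\eta^\star(\theta')-\eta^\star(\theta)|\le LD/\mu,$$

$$\mathcal R(\theta')-\mathcal R(\theta)\le-\int[H(z^\star_\theta,\theta')-H(z^\star_\theta,\theta)]+CD^2 .$$

A corrected trajectory is generally biased, because the dynamics are nonlinear. The change in its defect, however, is unbiased.

**Lemma 2.** *Fix a record whose slopes are bounded by $K$. Correct it toward $(\eta,\theta)$ with intensity $b\,\omega$, where $b\ge1$, $\omega\ge1$ and $\int\omega\le2$. Put*

$$q=|f(\hat x,\theta)-\hat f|+|g(\hat x,\hat p,\theta)-\hat g|,\qquad \sigma^2=|\eta-\hat x(0)|^2+\int q^2/\omega .$$

*For every $t$, the change in $M(t)$ has mean zero and second moment at most $C\sigma^2/b$.*

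To apply this along the iterations, write $z^{k\star}=z^\star_{\theta^k}$ and define

$$r_k=|\eta^k-\eta^\star(\theta^k)|,\qquad \ell_k^2=\frac1B\int d(\theta^k,\theta^{k+1})^2,\qquad W_k=\int d(\theta^k,\tilde\theta^k)^2,$$

$$E_k^2=\int(1+B\mathbf 1_{I_k})\,|\zeta^k-z^{k\star}|^2 .$$

**Lemma 3.** *If $C_0$ is large enough, then, with $C$ independent of $B$ and $n$,*

$$\sum_{k<N}\mathbb E\big[E_k^2+r_k^2+|\eta^{k+1}-\eta^k|^2\big]\le C\Big(1+\sum_{k<N}\mathbb E\ell_k^2+\frac1n\sum_{k<N,\ n\mid k}\mathbb EW_k\Big).$$

These estimates give convergence with no residual error from the reuse of costates.

**Theorem 4.** *Under Assumptions 1 and 2, for sufficiently large $n$, the output $(\theta,\eta)$ of Algorithm 1 satisfies $\mathbb E\,\mathcal G(\theta)\le C/T$ in the general and affine classes, and $\mathbb E\,\mathcal G(\theta)\le C/T^2$ in the Legendre class. In all classes, $\mathbb E|\eta-\eta^\star(\theta)|^2\le C/T^2$. A deterministic variant has the same guarantees and uses $O(T^3)$ calls.*

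Our main theorem says that none of the resulting rates can be improved.

**Theorem 5 (Complexity of the Maximum Principle).** *Fix $\mu\in(0,1]$ and $K\ge K_0$, where $K_0$ is universal. Consider the problems of all dimensions that satisfy Assumptions 1 and 2. As $\varepsilon\to0$, the optimal worst-case number of calls has the following order, up to constants depending only on $K$ and $\mu$.*

| Class | Target | Randomized | Deterministic |
|---|---|---|---|
| General | $\mathcal G\le\varepsilon$ | $\varepsilon^{-5/2}$ | $\varepsilon^{-3}$ |
| Affine | $\mathcal G\le\varepsilon$ | $\varepsilon^{-7/3}$ | $\varepsilon^{-3}$ |
| Legendre | $\mathcal G\le\varepsilon^2$ | $\varepsilon^{-7/3}$ | $\varepsilon^{-3}$ |

*For randomized algorithms, the gap and the number of calls are measured in expectation. The lower bounds allow arbitrary adaptive queries and hold without an adversary.*

The exponents have a simple interpretation. Order $\varepsilon^{-2}$ updates are needed. If an $\varepsilon$-accurate trajectory costs $m$ calls to compute, it costs about $\sqrt m$ calls per update to maintain. In general $m\asymp\varepsilon^{-1}$. If the control can be averaged, or stays close to a Lipschitz curve, then $m\asymp\varepsilon^{-2/3}$. Algorithm 1 accordingly makes about $\varepsilon^{-1/2}$ or $\varepsilon^{-1/3}$ updates between sweeps.

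The lower bounds show where these two values of $m$ come from. A system can use a clock to visit different functions at different times, but smoothness leaves room for only $\varepsilon^{-2/3}$ of the hard functions. It can instead penalize every control that fails to chatter among $\varepsilon^{-1}$ values, and attach a different function to each value.

## 5 Conclusion

We have determined the dimension-free oracle complexity of the maximum principle for three classes of nonconvex control problems, with or without a strongly concave adversary. The result includes an optimal MSA variant for discrete weights, and it quantifies the worst-case gain from reusing costates.

The bounds are sharp in the accuracy only. Their constants come from Gronwall's inequality and are not optimized in $K$ or $\mu$. A call processes the entire training set, and the hard systems are high-dimensional black boxes. It remains open to find the optimal way of sampling examples and times together, and to determine the exponents under higher-order smoothness.

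## 6 Appendix

### 6.1 Upper bounds

Assumption 1 gives $d\le2K$. It also shows that exact trajectories are $2K$-Lipschitz in time, that $|p|\le2K$, and that any two values of $\mathcal R$ differ by at most $2K^2+2K$. Since $|\nabla_\eta\mathcal A|\le 2K$, Assumption 2 bounds the diameter of $\mathcal X$ by $4K/\mu$. Differentiating in $z$ gives, for $z,z'\in\mathbb R^{d_x}\times P$,

$$\big|[H(z,\theta')-H(z,\theta)]-[H(z',\theta')-H(z',\theta)]\big|\le d(\theta,\theta')\,|z-z'|.\tag{2}$$

**Proof of Proposition 1.** The first bound is Gronwall's inequality, applied forward to $x$ and then backward to $p$. In particular, $\nabla_\eta\mathcal A$ is $L$-Lipschitz on $\mathcal X$.

Now take $\eta=\eta^\star(\theta)$ and $\eta'=\eta^\star(\theta')$. Strong concavity and the two optimality conditions give

$$\mu|\eta'-\eta|^2\le\langle\nabla_\eta\mathcal A(\eta,\theta')-\nabla_\eta\mathcal A(\eta,\theta),\eta'-\eta\rangle\le LD|\eta'-\eta|,$$

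which is the second bound.

For the third, let $(x,p)$ be the trajectory of $(\eta',\theta)$ and let $x+y$ be the state of $(\eta',\theta')$. Then $|y|\le LD$. Integrating $\frac{d}{dt}\langle p,y\rangle$ gives

$$\begin{aligned}\mathcal A(\eta',\theta')-\mathcal A(\eta',\theta)={}&\big[\Phi(x+y)-\Phi(x)-\langle\nabla\Phi(x),y\rangle\big]_{t=1}\\&-\int\big[H(x+y,p,\theta')-H(x,p,\theta)-\langle\nabla_xH(x,p,\theta),y\rangle\big].\end{aligned}$$

By smoothness and (2), this is at most $-\int[H(x,p,\theta')-H(x,p,\theta)]+CD^2$. The left side is at least $\mathcal R(\theta')-\mathcal R(\theta)$. Finally, $(x,p)$ is within $L^2D/\mu$ of $z^\star_\theta$, so (2) completes the proof. ∎

**Proof of Lemma 2.** Let $y=x'-\hat x$ and $Y=f(x',\theta)-\hat f$. Then $|Y|\le\min\{2K,\,K|y|+q\}$ and

$$y(t)=y(0)+\int_0^tY+Z(t),\qquad Z(t)=\sum_{\tau\in\Xi,\ \tau<t}\frac{Y(\tau)}{b\,\omega(\tau)}-\int_0^tY .$$

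The process $Z$ is exactly the change in the state defect. Since $Y(t)$ is bounded and depends only on the points strictly before $t$, the isometry for compensated Poisson integrals gives

$$\mathbb EZ(t)=0,\qquad \mathbb E|Z(t)|^2=\frac1b\,\mathbb E\int_0^t|Y|^2/\omega .$$

Cauchy–Schwarz gives $(\int_0^t|Y|)^2\le2\int_0^t|Y|^2/\omega$. Hence

$$\mathbb E|y(t)|^2\le3|y(0)|^2+9\,\mathbb E\int_0^t|Y|^2/\omega\le18\sigma^2+18K^2\int_0^t\mathbb E|y|^2 .$$

Gronwall's inequality yields $\sup_t\mathbb E|y(t)|^2\le C\sigma^2$, and therefore $\mathbb E|Z(t)|^2\le C\sigma^2/b$.

For the costate, condition on $\Xi$ and reverse time. The initial difference is at most $K|y(1)|$, and the integrand is at most $K|p'-\hat p|+K|y|+q$. The same argument applies with $\sigma^2$ replaced by $K^2|y(1)|^2+\int(K|y|+q)^2/\omega$, whose expectation is at most $C\sigma^2$. ∎

**Proof of Lemma 3.** Let $z^k=(x^k,p^k)$ be the exact trajectory of $(\eta^k,\theta^k)$, and set

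$$e_k^2=|\hat p^k(0)-p^k(0)|^2+\frac1T\sum_{i<T}|\hat z^k(i/T)-z^k(i/T)|^2 .$$

After a correction, $\hat z^k$ satisfies the integral equations of $z^k$ up to its defect $M^k$. Gronwall's inequality in mean square gives $\mathbb Ee_k^2\le C\sup_t\mathbb E|M^k(t)|^2$.

A sweep has zero defect. In the correction that follows it, $q\le3K^2/m+2d(\theta^k,\tilde\theta^k)$, so $\sigma^2\le C(m^{-2}+W_k)$. In a correction from iterate $j$ to iterate $j+1$, we have $q\le2d(\theta^j,\theta^{j+1})$. This vanishes outside $I_j$, and $\omega\ge B$ on $I_j$, so $\sigma^2\le|\eta^{j+1}-\eta^j|^2+4\ell_j^2$.

By Lemma 2, the defect increments are martingale differences, so their second moments add. Each affects at most $n$ iterates. Since $N\le m^3$ and $n/m=1/n$,

$$\sum_k\mathbb Ee_k^2\le C+\frac Cn\sum_{n\mid k}\mathbb EW_k+\frac C{C_0}\sum_k\mathbb E\big[|\eta^{k+1}-\eta^k|^2+\ell_k^2\big].\tag{3}$$

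An exact projected ascent step of size $\alpha=\mu/L^2$ is a contraction with factor $\varrho=(1-\mu^2/L^2)^{1/2}<1$ and fixed point $\eta^\star(\theta^k)$. Thus

$$|\eta^{k+1}-\eta^\star(\theta^k)|\le\varrho r_k+e_k.\tag{4}$$

The block $I_k$ has length $1/B$, so $\int d(\theta^k,\theta^{k+1})\le\ell_k$. By Proposition 1,

$$r_{k+1}\le\varrho r_k+e_k+L\ell_k/\mu,\qquad |\eta^{k+1}-\eta^k|\le2r_k+e_k .$$

Summing this stable recursion gives

$$\sum_k\big(r_k^2+|\eta^{k+1}-\eta^k|^2\big)\le C\Big(1+\sum_ke_k^2+\sum_k\ell_k^2\Big).\tag{5}$$

Insert (5) into (3), and choose $C_0$ large enough to absorb $\sum\mathbb Ee_k^2$. This proves the claim with $e_k$ in place of $E_k$. Finally, $I_k$ is uniform given the past, and $z^k$ is $2K$-Lipschitz and within $Lr_k$ of $z^{k\star}$. Hence $\mathbb EE_k^2\le C\,\mathbb E[e_k^2+r_k^2+T^{-2}]$, and the last terms sum to $N/T^2=1$. ∎

**Proof of Theorem 4.** Put

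$$\gamma_k=H(\zeta^k,\bar\theta(\zeta^k))-H(\zeta^k,\theta^k)\ge0,\qquad \Gamma_k=B\int_{I_k}\gamma_k .$$

Then $\mathbb E\Gamma_k=\mathbb E\int\gamma_k$. Proposition 1, (2) and Cauchy–Schwarz give

$$\mathcal R(\theta^{k+1})-\mathcal R(\theta^k)\le-\Gamma_k/B+\ell_kE_k+C\ell_k^2 .$$

Let $S_\Gamma=\sum_k\mathbb E\Gamma_k$, and let $S_E$ be the left side of Lemma 3. Summing the last inequality and applying that lemma,

$$\frac{S_\Gamma}B+S_E\le C\Big(1+\sum_k\mathbb E\ell_k^2+\frac1n\sum_{n\mid k}\mathbb EW_k\Big).\tag{6}$$

*General and affine classes.* Here $W_k=0$, $B=T$ and $\ell_k\le2K/T$. Thus $S_\Gamma\le CT$ and $S_E\le C$. By (2),

$$\mathcal G(\theta^k)\le\int\gamma_k+2KE_k.\tag{7}$$

Averaging over the $N=T^2$ iterations proves the claims.

*Legendre class.* The Legendre condition gives $\ell_k^2\le K\Gamma_k/B^2$. At a fixed time, write $\bar\vartheta=\bar\theta(\zeta^k)$, $\gamma(\vartheta)=H(\zeta^k,\bar\vartheta)-H(\zeta^k,\vartheta)$ and $e=|\zeta^k-z^{k\star}|$. Then $e\,d(\vartheta,\bar\vartheta)\le\gamma(\vartheta)+Ke^2/4$ for every $\vartheta$. By (2),

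$$H(z^{k\star},\vartheta)-H(z^{k\star},\theta^k)\le\gamma_k-\gamma(\vartheta)+e\,[d(\vartheta,\bar\vartheta)+d(\theta^k,\bar\vartheta)]\le2\gamma_k+Ke^2/2 .$$

Therefore

$$\mathcal G(\theta^k)\le2\int\gamma_k+KE_k^2/2.\tag{8}$$

Adding the Legendre inequalities at $z$ and $z'$ and using (2) shows that $d(\bar\theta(z),\bar\theta(z'))\le K|z-z'|/2$. So $t\mapsto\bar\theta(z^{k\star}(t))$ is $K^2$-Lipschitz for $d$. Its mean squared distance from $\theta^k$ is at most $K\mathcal G(\theta^k)$. Comparing both $\theta^k$ and $\tilde\theta^k$ with this curve gives

$$\mathbb EW_k\le C\big(m^{-2}+\mathbb E\,\mathcal G(\theta^k)\big).$$

There are $N/n$ sweeps, and $N=n^2m^2$. Thus (6) and (8) give

$$\frac{S_\Gamma}B+S_E\le C\Big(1+\frac{S_\Gamma}{B^2}+\frac{S_\Gamma+S_E}n\Big).$$

Fix $B\ge4C$ and take $n\ge4CB$. Then $S_\Gamma$ and $S_E$ are bounded by constants, and averaging (8) proves the claims.

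*Deterministic variant.* At every iteration, sweep with $T$ steps for $(\eta^k,\theta^k)$ and make no correction. Choose the block that maximizes $\Gamma_k$, so that $\Gamma_k\ge\int\gamma_k$. Each iteration costs $O(T)$ calls.

Gronwall's inequality gives $\sup_t|\hat z^k-z^k|\le C/T$. Hence $e_k\le C/T$ and $E_k\le C(r_k+1/T)$. Inequalities (4)–(8) now hold without expectations and with $W_k=0$, so the same bounds on $S_\Gamma$ and $S_E$ follow. Also, (4) gives $r_k\le C(|\eta^{k+1}-\eta^k|+1/T)$.

Return the iterate that minimizes the computable quantity $\Gamma_k+T|\eta^{k+1}-\eta^k|^2$, omitting the factor $T$ in the Legendre class. The minimum is at most $C/T$, or $C/T^2$ in the Legendre class. Inequalities (7) and (8) finish the proof. ∎

### 6.2 A hard family of functions

From here on, all constants are universal. Fix the following auxiliary functions.

- Let $\rho(y)=\phi(|y|)\,y/|y|$, where $\phi$ is smooth, concave and nondecreasing, with $\phi(s)=s$ on $[0,2]$ and $\phi=3$ on $[4,\infty)$. The radial and tangential eigenvalues of $\nabla\rho$ satisfy $0\le\phi'\le\phi/|y|\le1$.
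- Let $\chi$ be a smooth radial function that vanishes on the unit ball. Its radial derivative lies in $[0,1]$ and equals $1$ for $|y|\ge2$.
- Let $\psi(s)=\sin^2(4\pi(s-\frac14))$ on $[\frac14,\frac38]$, with $\psi=0$ to the left and $\psi=1$ to the right. Then $\psi'=8\pi\sqrt{\psi(1-\psi)}\le4\pi$.

The variable is $\xi=(w,y)$, with blocks $w_0,\dots,w_J$ and $y_1,\dots,y_J$ of equal dimension. Given unit vectors $u_0,\dots,u_J$, put

$$s_j=\langle u_j,[\rho(w)]_j\rangle,\qquad h_j=\langle u_j,\rho(y_j)\rangle,\qquad \beta_j=\psi(h_j),\qquad \lambda_j=(1-\beta_{j+1})\prod_{l=1}^j\beta_l,$$

where $\beta_{J+1}=0$. Thus $\lambda$ is the distribution of the length of the initial run of successes in independent trials with success probabilities $\beta_j$. For $v=(v_1,\dots,v_J)$, define

$$U=\chi(w)+\sum_{j=1}^J\big(\chi(y_j)-7\beta_j\big)-\sum_{j=0}^J\lambda_js_j,\qquad V_v=-\sum_{j=1}^J\psi(s_{j-1})\langle v_j,\rho(y_j)\rangle .$$

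The blocks $y_j$ store the directions found so far. The latest one attracts $w$, which in turn exposes the next direction.

Given $\delta>0$ and $\Lambda\ge1$, set

$$a=\delta\Lambda,\qquad r=\delta\Lambda^2,\qquad J=\lfloor1/(128a^2)\rfloor,\qquad c_0=10^{-5},$$

and assume that $r^2\le1/128$. Define

$$F_0(\xi)=a^2U(w/r,y/a),\qquad F_v(\xi)=c_0r^2V_v(w/r,y/r),\qquad F=F_0+F_{u/\Lambda^2}.$$

When we refer to $s_j$ or $h_j$ at $\xi$, they are evaluated at $(w/r,y/a)$.

**Lemma 6.**

*(i) The function $F_0$ is $C$-smooth, with $F_0(0)=0$ and $|\nabla F_0(0)|=\delta$. The function $F_v$ is linear in $v$. If $\max_j|v_j|\le1$, then $F_v$ is $C$-smooth, $|F_v|\le Cr^2$ and $|\nabla F_v|\le Cr$.*

*(ii) If $h_J\le1/4$ at $\xi$, then $\max_{|\xi'|\le1}\langle\nabla F(\xi),\xi-\xi'\rangle\ge c_0\delta/4$.*

**Proof.** (i) Since $\sum s_j^2\le9$, at most 144 indices have $s_j\ge1/4$. All other summands of $V_v$ vanish near the given point. So $V_v$, its gradient and its smoothness constant are bounded by constants.

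All terms of $U$ except the last are block separable and $C$-smooth. For the last term, write $\beta_l=\sin^2t_l$ and $\Psi=\bigotimes_l(\cos t_l,\sin t_l)$. The expectation of a function $\varphi$ of the trials is $\langle\Psi,\operatorname{diag}(\varphi)\Psi\rangle$. Along a unit direction in $t$, orthogonality gives $|\Psi'|=1$ and $|\Psi''|\le\sqrt3$. If $|\varphi|\le1$, this expectation is therefore a $C^1$, piecewise $C^2$ function of $h$ whose first and second derivatives are bounded independently of $J$.

It follows that $h\mapsto\lambda$ is bounded and has a bounded Lipschitz Jacobian. The maps $y\mapsto h$ and $w\mapsto s$ also have bounded Lipschitz Jacobians, and $|s|\le3$. Hence $U$ is $C$-smooth. Near the origin, $U=-\langle u_0,w_0\rangle$. Rescaling, with $a\le r$ and $a^2/r=\delta$, proves (i).

(ii) We first show that if $|e|=1$, $A\ge0$ and $\langle e,\rho(y)\rangle\le1/2$, then

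$$|\nabla\chi(y)-A\nabla\rho(y)e|\ge\begin{cases}A/2,&|y|\le2,\\ 1/2,&|y|>2.\end{cases}\tag{9}$$

This is immediate for $|y|\le1$. Otherwise let $c=\langle e,y\rangle/|y|$. For $1<|y|\le2$ we have $c\le1/2$, so the squared norm is at least $|\nabla\chi|^2-A|\nabla\chi|+A^2\ge3A^2/4$. For $|y|>2$ we have $c\le1/4$, and the radial component is $1-A\phi'c$. If that is below $1/2$, then $c>0$, and the tangential component has norm $A(\phi/|y|)\sqrt{1-c^2}\ge A\phi'c>1/2$. This proves (9).

Pass to the scaled variables, in which $F/a^2$ becomes $\tilde F(w,y)=U(w,y)+c_0V_u(w,y/\Lambda)$. Suppose that $|\nabla F|<c_0\delta/2$, that is,

$$|\nabla_w\tilde F|^2+\Lambda^2|\nabla_y\tilde F|^2<c_0^2/4.\tag{10}$$

The derivative of $\sum\lambda_ls_l$ in $\beta_j$ lies in $[-6,6]$. So, for some $A_j\ge\psi'(h_j)$,

$$\nabla_{y_j}\tilde F=\nabla\chi(y_j)-A_j\nabla\rho(y_j)u_j-\frac{c_0}\Lambda\psi(s_{j-1})\nabla\rho(y_j/\Lambda)u_j .$$

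If $h_j\le1/2$, then (9) and (10) force $|y_j|\le2$. Both Jacobians of $\rho$ are then the identity, and (9) gives

$$|\nabla_{y_j}\tilde F|\ge\tfrac12\big[\psi'(h_j)+c_0\psi(s_{j-1})/\Lambda\big].\tag{11}$$

If $h_j>1/2$, then $\psi'(h_j)=0$. Consequently $\sum\psi'(h_j)^2\le c_0^2$, which implies $\sum\min\{\beta_j,1-\beta_j\}\le c_0$.

Let $k\ge0$ be the first index with $\beta_{k+1}<1/2$. Then $k<J$ because $\beta_J=0$, and $\lambda_k\ge1-c_0$. We have $\nabla_w\tilde F=\nabla\chi(w)-\nabla\rho(w)Z$, where

$$Z_j=\big[\lambda_j+c_0\psi'(s_j)\langle u_{j+1},\rho(y_{j+1}/\Lambda)\rangle\big]u_j$$

and the second term is absent for $j=J$. The vector $Z$ is within $(2+144\pi)c_0<0.005$ of the unit vector that has $u_k$ in block $k$. By (9) and (10), $\langle Z/|Z|,\rho(w)\rangle>1/2$. Hence $s_k\ge0.47$ and $\psi(s_k)=1$. Now (11) with $j=k+1$ contradicts (10). We conclude that $|\nabla F|\ge c_0\delta/2$.

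Finally, if $w$ or some $y_j$ has scaled norm at least 4, the corresponding radial derivative of $\tilde F$ is at least $1-c_0>0$. In the original variables, Cauchy–Schwarz therefore gives

$$\langle\nabla F,\xi\rangle\ge-4\sqrt{r^2+Ja^2}\,|\nabla F|\ge-|\nabla F|/2 .$$

The maximum in (ii) equals $\langle\nabla F,\xi\rangle+|\nabla F|$, which proves the claim. ∎

We next split $F$ into $\nu$ components. Choose vectors $v_{j,i}$ with $\nu^{-1}\sum_iv_{j,i}=u_j/\Lambda^2$. For $1\le i\le\nu$, let $F_i$ be $F_v$ with $v=(v_{j,i})_j$. Then $F=F_0+\nu^{-1}\sum_{i\ge1}F_i$. A *query* $(i,\xi)$ returns the values and gradients of $F_0$ and $F_i$ at $\xi$.

**Lemma 7.** *In sufficiently high dimension, the following hold.*

*(i) Let $\Lambda=1$ and let $\nu$ be even. For each deterministic algorithm making fewer than $J\nu/2$ queries, there is an instance with $|v_{j,i}|\le2$ on which its output has $h_J=0$.*

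*(ii) Let $\Lambda=\nu^{1/4}$ and $Q=J\lceil\nu/600\rceil$. There is a random instance, with $v_{j,1},\dots,v_{j,\nu}$ orthonormal for each $j$, such that any randomized algorithm has probability at most $1/4$ of making fewer than $Q$ queries and returning a point with $h_J\ge1/4$. This remains true if each answer also contains an element of $\{1,\dots,\nu\}$ that depends arbitrarily on the instance.*

**Proof.** Fix $u_0$. Suppose that $s_j,h_j<1/4$ at $\xi$ for all $j>l$. Then the answer to $(i,\xi)$ is given by a truncated formula involving only $u_0,\dots,u_l$ and $v_{1,i},\dots,v_{l+1,i}$. Both parts proceed in phases $l=0,\dots,J-1$ and use this formula during phase $l$.

(i) Phase $l$ lasts until $\nu/2$ distinct indices have been queried in it. Set $v_{l+1,i}=0$ for those indices. At the end of the phase, choose $u_{l+1}$ orthogonal to the blocks $w_{l+1}$ and $y_{l+1}$ of every query so far. Set $v_{l+1,i}=2u_{l+1}$ for the other indices.

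The algorithm stops before the last phase ends. Complete the remaining phases in the same way, also making the new vectors orthogonal to the output. Since $\rho$ is radial, each query in phase $l$ has $s_j=h_j=0$ for $j>l$. So all answers were correct, and the output has $h_J=0$.

(ii) Split each block into $\nu$ groups of $d_0$ coordinates. Give $v_{j,i}$ independent uniform entries $\pm d_0^{-1/2}$ in group $i$ and zeros elsewhere. Set $u_j=\nu^{-1/2}\sum_iv_{j,i}$.

Fix the algorithm's random seed and a sequence of the additional answers, and treat the output as one more query. Simulate at most $Q$ queries, in phases of $\lceil\nu/600\rceil$ queries each, using the truncated formulas. In phase $l$, disclose all $v_{j,i}$ with $j\le l$, and disclose $v_{l+1,i}$ after index $i$ is queried.

Given the disclosed vectors, the next query is determined and the other signs are independent and uniform. For $j>l$, fewer than $\nu/600$ of the vectors $v_{j,i}$ have been disclosed. Their contribution to $s_j$ or $h_j$ is at most $3/\sqrt{600}<1/8$. The remainder is a Rademacher sum of variance at most $9/d_0$. By Hoeffding's inequality, it reaches $1/8$ with probability at most $e^{-d_0/1152}$.

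Take a union bound over the queries, the $2J$ correlations and the $\nu^Q$ sequences of additional answers. Except with probability $2JQ\nu^Qe^{-d_0/1152}$, every simulated answer is correct and every simulated point has $h_J<1/4$. The actual run is then one of these simulations. Choose $d_0$ to make the exceptional probability at most $1/4$. ∎

### 6.3 Proof of Theorem 5

The upper bounds follow from Theorem 4 and (1) with $T\asymp1/\varepsilon$.

For the lower bounds, take $\mathcal X=\{0\}$ and let $\delta$ be small. Fix a smooth function $\kappa$ supported in $[0,\frac12]$, with $0\le\kappa\le4$ and $\int\kappa=1$. Then $\bar\kappa=\int\kappa^2\ge2$. Each system has a clock state $\tau$ with $\dot\tau=1$.

In the costs below, the states $\xi$ and $\varpi$ are understood to be composed with $\rho$. This makes the bounds of Assumption 1 global, and changes no value or gradient along a trajectory.

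**The clock system.** Let $\Theta$ be the ball of radius 2, let $\varsigma\in\{0,1\}$, and put $\kappa_i(\tau)=\kappa\big(\nu(\tau-\frac12)-\frac{i-1}2\big)$. Define

$$\dot\xi=\kappa(\tau)\theta,\qquad R=\frac\varsigma2|\theta|^2+\sum_{i=1}^\nu\kappa_i(\tau)F_i(\xi),\qquad \Phi=F_0(\xi)-\frac\varsigma{2\bar\kappa}|\xi|^2 .$$

The functions $\kappa_i$ have integral $1/\nu$ and nonoverlapping supports in $[\frac12,1]$. By Lemma 6(i), $R$ is $C(1+\nu r)^2$-smooth in the state. So Assumption 1 holds with a universal $K$ whenever $\nu r\le1$.

The system is affine. For $\varsigma=1$ it is also Legendre, because $H$ is 1-strongly concave in $\theta$ and $d(\theta,\theta')\le C|\theta-\theta'|$. The maximizer $\bar\theta$ does not depend on the hidden vectors, so one query simulates one call.

Fix a control and let $\xi=\int\kappa\theta$ be its final state. On $[0,\frac12]$, the costate of this component equals $p=-\nabla F(\xi)+\varsigma\xi/\bar\kappa$. For $|\xi'|\le1$ and $s\in[0,1]$, the point $\theta+s(\kappa\xi'/\bar\kappa-\theta)$ belongs to $\Theta$ at every time. Comparing with it, and using $\int|\theta|^2\ge|\xi|^2/\bar\kappa$, gives

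$$\mathcal G(\theta)\ge s\int\langle\kappa p-\varsigma\theta,\ \kappa\xi'/\bar\kappa-\theta\rangle-8\varsigma s^2\ge s\langle\nabla F(\xi),\xi-\xi'\rangle-8\varsigma s^2 .$$

Suppose that $h_J\le1/4$ at $\xi$. Lemma 6(ii), with $s=1$ or $s=c_0\delta/64$, yields

$$\mathcal G\ge c_0\delta/4\quad(\varsigma=0),\qquad\qquad \mathcal G\ge c_0^2\delta^2/512\quad(\varsigma=1).\tag{12}$$

For deterministic algorithms, take $\Lambda=1$ and $\nu=2\lfloor1/(2\delta)\rfloor$, so that $\nu r\le1$. By Lemma 7(i), avoiding (12) requires $J\nu/2\asymp\delta^{-3}$ calls.

For randomized algorithms, take $\nu=\lfloor\delta^{-2/3}\rfloor$ and $\Lambda=\nu^{1/4}$. Then $\nu r=\delta\nu^{3/2}\le1$ and

$$Q\asymp\sqrt\nu/\delta^2\asymp\delta^{-7/3}.$$

Suppose that the expected number of calls is at most $Q/4$ on every instance. By Markov's inequality and Lemma 7(ii), (12) then holds with probability at least $1/2$.

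Taking $\delta$ to be a large constant multiple of $\varepsilon$ proves every entry of the table except the randomized bound for the general class.

**The chattering system.** Take $\nu=\lfloor c_1/\delta\rfloor$ for a small constant $c_1$, let $\Lambda=\nu^{1/4}$, and use the random instance of Lemma 7(ii). Then $r^2=\nu\delta^2\le c_1\delta$. A control value is a pair $(\theta,i)$ with $|\theta|\le1$ and $1\le i\le\nu$. Add a state $\varpi\in\mathbb R^\nu$, let $\mathbf e_i$ be the standard basis vectors, and define

$$\dot\xi=\kappa(\tau)\theta,\qquad \dot\varpi=\kappa(\tau-\tfrac12)\mathbf e_i,\qquad R=\kappa(\tau-\tfrac12)F_i(\xi),\qquad \Phi=F_0(\xi)+\tfrac12|\varpi|^2 .$$

Assumption 1 again holds with a universal $K$. The maximizer of the Hamiltonian depends on the hidden vectors only through its index $i$. So one call is simulated by one query together with the additional answer permitted in Lemma 7(ii).

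Let $\xi,\varpi$ be the final states of a control. Then $|\xi|\le1$, and $\varpi$ is a probability vector. Put $F^\varpi=F_0+\sum_i\varpi_iF_i$. The costate of $\xi$ on $[0,\frac12]$ is $-\nabla F^\varpi(\xi)$, and the costate of $\varpi$ is constant and equal to $-\varpi$. Hence

$$\mathcal G=\max_{|\xi'|\le1}\langle\nabla F^\varpi(\xi),\xi-\xi'\rangle+\Big[\sum_i\varpi_i\big(\varpi_i+F_i(\xi)\big)-\min_i\big(\varpi_i+F_i(\xi)\big)\Big].$$

Both terms are nonnegative. Bounding the minimum by the average shows that the bracket is at least

$$|\varpi|^2-1/\nu-Cr^2=|\varpi-\mathbf 1/\nu|^2-Cr^2 .$$

Suppose that $h_J\le1/4$ and $\mathcal G\le c_0\delta/8$. Then $|\varpi-\mathbf 1/\nu|^2\le C\delta$. Moreover, $F^\varpi-F=F_v$ with $v_j=\sum_i(\varpi_i-1/\nu)v_{j,i}$. By orthonormality and Lemma 6(i),

$$|\nabla F^\varpi(\xi)-\nabla F(\xi)|\le Cr\,|\varpi-\mathbf 1/\nu|\le C\sqrt{c_1}\,\delta .$$

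Choose $c_1$ so that this is at most $c_0\delta/32$. By Lemma 6(ii), the first term of $\mathcal G$ is then at least $c_0\delta/4-c_0\delta/16>c_0\delta/8$, a contradiction.

Thus $h_J\le1/4$ implies $\mathcal G>c_0\delta/8$. As before, an algorithm whose expected number of calls is at most $Q/4$ has expected gap at least $c_0\delta/16$ on some instance. This time

$$Q\asymp\sqrt\nu/\delta^2\asymp\delta^{-5/2},$$

and the choice $\delta=32\varepsilon/c_0$ completes the proof. ∎
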